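\documentclass[12pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{A short proof of convergence for drift estimation from stochastic data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift of a stochastic differential equation can be estimated by fitting a kernel sum to local averages of observed increments. A theorem of Das asserts that this estimate converges uniformly and almost surely whenever the drift lies in the Hilbert space of the kernel. As printed, the theorem is false: among other things, the sampling interval and the averaging bandwidth cannot be held fixed. This paper gives a one-page proof of the corrected theorem, for the same class of drifts and in the stronger Hilbert space norm. The proof observes that the linear system being solved tends to the system for kernel interpolation, and that interpolation is an orthogonal projection. Explicit examples show why the corrections are needed.
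\end{abstract}

\section{Introduction}\label{sec:intro}

A system that follows a vector field while being perturbed by noise is commonly modeled by a stochastic differential equation (SDE)
\begin{equation}\label{eqn:sde}
dX(t)=V(X(t))\,dt+G(X(t))\,dW(t)
\end{equation}
on $\real^d$, with a continuous drift $V$ and a continuous diffusion term $G$. Das \cite{Das} recovers $V$ from $N$ short snapshots of trajectories, by a ridge regression with parameter $\theta$ on $M$ sections of a kernel $k$. The main result, \cite[Thm 1]{Das}, states that if $V$ lies in the reproducing kernel Hilbert space (RKHS) $\rkhs$ of $k$, then the estimate $\hat V$ satisfies
\begin{equation}\label{eqn:claim}
\lim_{M\to\infty}\ \lim_{N\to\infty,\ \theta\to0^+}\|\hat V-V\|_{\sup}=0\quad\text{almost surely.}
\end{equation}
This article gives an elementary proof of \eqref{eqn:claim}, after making the corrections that the statement requires. There is one assumption on the SDE and one on the data.

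\begin{Assumption}\label{A:1}
The SDE \eqref{eqn:sde} has a stationary solution $X$, whose marginal law $\mu$ satisfies $\int|G|^2d\mu<\infty$.
\end{Assumption}

Let $\calX$ be the support of $\mu$. For a sampling interval $\Delta>0$, the finite difference of Stanton \cite{Stanton} is
\begin{equation}\label{eqn:Z}
Z:=\frac{18X(\Delta)-9X(2\Delta)+2X(3\Delta)-11X(0)}{6\Delta}.
\end{equation}
The $n$-th snapshot records a trajectory at times $0,\Delta,2\Delta,3\Delta$. Let $x_n\in\calX$ be its initial state and $z_n$ its finite difference \eqref{eqn:Z}. Throughout, $\Delta$ ranges over a sequence tending to zero.

\begin{Assumption}\label{A:2}
For each $\Delta$, almost surely, the pairs $(x_n,z_n)$ are equidistributed with respect to the law of $(X(0),Z)$, and $\sup_N\frac1N\sum_{n\le N}|z_n|^2<\infty$.
\end{Assumption}

Equidistribution means weak convergence of the empirical measures. These are the two assumptions of \cite{Das}, with the conditions behind its proof written out. That proof needs the pairs, and not only the $x_n$, to be equidistributed. It also uses the second moments of $G$ and $Z$, and it relies on a theorem for compact state spaces \cite{DasCond}, where both moment conditions are automatic. We do not assume compactness. If $V$ is bounded on $\calX$ then $Z$ is square integrable, so Assumption \ref{A:2} holds for independent snapshots of $X$ and for any stationary ergodic sequence of them.

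The statement in \cite{Das} cannot be proved as printed. We correct it in four places.
\begin{enumerate}[(i)]
\item The factor $6$ in \eqref{eqn:Z} is missing in \cite{Das}. The estimate is linear in the $z_n$, so without this factor the limit is $6V$.
\item The interval $\Delta$ must tend to zero. At a fixed $\Delta$, different drifts in $\rkhs$ can produce identical data.
\item The supremum must be taken over $\calX$, since the data need not determine $V$ elsewhere.
\item The averaging bandwidth must be allowed to depend on $M$. At a fixed bandwidth the estimates can be unbounded.
\end{enumerate}
Section \ref{sec:examples} proves (ii)--(iv). In addition, \cite{Das} describes its regression in two inequivalent ways. Its convergence analysis measures the residual at the $M$ subsampled points, while its Algorithm 1 uses all $N$ points. Our main theorem concerns the first form. For the second form, we prove that the order of limits in \eqref{eqn:claim} fails, and that convergence holds when the regularization is removed last.

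The only earlier argument for \eqref{eqn:claim} that we know is the reduction in \cite{Das} to \cite[Thm 2]{DasCond}. The latter is derived by factoring a regularized inverse through a series of commutative diagrams of integral operators. The idea of comparing the fit with a kernel interpolant appears there. In the arXiv version, however, the comparison uses a map from $L^2$ of the subsample to $L^2$ of the sample that commutes with restriction of continuous functions, and no such map exists for a proper subsample. L\^e \cite{Le} proves convergence in probability, in the RKHS norm, for a different conditional expectation estimator with independent data, using Tikhonov regularization and Vapnik--Chervonenkis bounds.

Our main proof uses no integral operators, regularization theory or uniform laws of large numbers. Its ingredients are classical. Gaussian local averaging of \eqref{eqn:Z} is Stanton's estimator \cite{Stanton}. Eshwar and Honnavar \cite{EH} pass to the limit in a Gaussian-weighted linear system of the same kind as ours, for drifts in a known finite dimensional space. The convergence of kernel interpolation is standard, see Iske \cite[Sec 5.1]{Iske}, and we repeat its brief proof.

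\paragraph{Outline} Section \ref{sec:technique} defines the estimator. Section \ref{sec:cnvrg} contains the main theorem and its entire proof. Section \ref{sec:examples} gives the counterexamples, and Section \ref{sec:variants} treats the other forms of the algorithm. Section \ref{sec:conclus} discusses the scope of the results.

\section{The technique}\label{sec:technique}

Let $k$ be a bounded, continuous, symmetric, strictly positive definite kernel on $\calX$, and write $k_x:=k(\cdot,x)$. These sections span a dense subspace of $\rkhs$, and $h(x)=\langle h,k_x\rangle$ for $h\in\rkhs$. Hence each $h\in\rkhs$ is continuous, and
\begin{equation}\label{eqn:embed}
\norm{h}_{\sup}:=\sup_{x\in\calX}|h(x)|\le\sup_{x\in\calX}k(x,x)^{1/2}\,\norm{h}_{\rkhs}.
\end{equation}
Vector fields are treated one coordinate at a time.

For each $M$ choose distinct \emph{centers} $\xi_1,\dots,\xi_M\in\calX$ (all of $\calX$, if it has fewer points). We require only that the distance from each $x\in\calX$ to the set of centers tends to zero as $M\to\infty$. The first $M$ distinct states of any one of the datasets have this property, as does any equidistributed subsample. The centers stay fixed while $N$ and $\Delta$ vary. Local averages are taken with the weight
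\[ g(x,y):=\exp\left(-|x-y|^2/\epsilon\right). \]

\begin{algo}\label{algo:1} Drift estimation from local averages.
\begin{itemize}
\item \textbf{Input.} The pairs $(x_n,z_n)$ for $1\le n\le N$.
\item \textbf{Parameters.} The kernel $k$, the centers, a bandwidth $\epsilon>0$ and a ridge parameter $\theta>0$.
\item \textbf{Output.} The field $\hat V=\sum_{m=1}^Ma_mk_{\xi_m}$, where $a_m\in\real^d$ is row $m$ of the matrix $a$ below.
\item \textbf{Steps.}
\begin{enumerate}
\item Form $A\in\real^{M\times M}$ and $b\in\real^{M\times d}$ by
\begin{equation}\label{eqn:Ab}
A_{jm}:=\frac{\sum_ng(\xi_j,x_n)\,k(x_n,\xi_m)}{\sum_ng(\xi_j,x_n)},\qquad
b_j:=\frac{\sum_ng(\xi_j,x_n)\,z_n}{\sum_ng(\xi_j,x_n)}.
\end{equation}
\item Set $a=R(A,b,\theta):=(A^TA+\theta I)^{-1}A^Tb$.
\end{enumerate}
\end{itemize}
\end{algo}

This is the regression in $L^2(\nu)$ that defines $\hat V$ in \cite[Sec 3]{Das}, where $\nu$ is the empirical measure of the centers and $\epsilon$ is called $\epsilon_3$. The weights $1/M$ of $\nu$ only rescale $\theta$, which does not affect the limit $\theta\to0^+$ at fixed $M$.

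\section{Convergence analysis}\label{sec:cnvrg}

\begin{theorem}[Almost sure convergence]\label{thm:1}
Let $V\in\rkhs$. Under Assumptions \ref{A:1} and \ref{A:2}, the output of Algorithm \ref{algo:1} almost surely satisfies
\begin{equation}\label{eqn:main}
\boxed{\ \lim_{M\to\infty}\ \lim_{(\epsilon,\Delta)\to0}\ \lim_{N\to\infty,\ \theta\to0^+}\|\hat V-V\|_{\rkhs}=0,\ }
\end{equation}
and the same holds in the supremum norm. For each $M$, the innermost limit exists once $\epsilon$ and $\Delta$ are small. In particular, there are thresholds $\eta_M>0$, depending on the SDE, the kernel and the centers, such that \eqref{eqn:claim} holds whenever the fit with $M$ centers uses $\epsilon,\Delta\le\eta_M$.
\end{theorem}

As in \eqref{eqn:claim}, no relation between $N$ and $\theta$ is imposed. The proof first removes the noise, and then takes the three limits from the inside out.

\paragraph{Separating noise} For $x\in\real^d$, let $\PP_x$ be the probability measure with expectation
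\[ \E_xY:=\frac{\E\left[g(x,X(0))\,Y\right]}{\E\,g(x,X(0))}. \]
This reweights the initial state by a bounded density, so $W$ remains a Brownian motion. The numerator of \eqref{eqn:Z} combines three consecutive increments of $X$ with coefficients $11,-7,2$. Their stochastic integrals are square integrable by Assumption \ref{A:1}, and so have mean zero under $\PP_x$. Therefore
\begin{equation}\label{eqn:mean}
\E_xZ=\int_0^3w(u)\,\E_xV(X(u\Delta))\,du,
\end{equation}
where $w$ equals $\frac{11}6,-\frac76,\frac26$ on the three unit intervals. Note that $\int_0^3w=1$.

\paragraph{Approximation 1: the limit in $N$} Work on the event of probability one on which Assumption \ref{A:2} holds for every $\Delta$. The second moment bound makes $z$ uniformly integrable for the empirical measures. So for every bounded continuous $\phi$, the averages of $\phi(x_n)$ and $\phi(x_n)z_n$ tend to $\E\phi(X(0))$ and $\E[\phi(X(0))Z]$. Applied to \eqref{eqn:Ab}, this gives
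\begin{equation}\label{eqn:lim1}
A_{jm}\to\bar A_{jm}:=\E_{\xi_j}k(X(0),\xi_m),\qquad b_j\to\bar b_j:=\E_{\xi_j}Z.
\end{equation}

\paragraph{Approximation 2: the limit in $\epsilon$ and $\Delta$} Let $x\in\calX$ and $r>0$, and let $C$ bound $|V|$ and $|G|$ on the closed ball $B(x,3r)$. Then
\begin{equation}\label{eqn:local}
\PP_x\bigl(|X(t)-x|>3r\bigr)\le\frac{e^{-4r^2/\epsilon}}{e^{-r^2/\epsilon}\mu(B(x,r))}+\frac{C(t+\sqrt t)}{r}.
\end{equation}
Indeed, the first term bounds $\PP_x(|X(0)-x|>2r)$. In the remaining case, the path stopped on leaving $B(x,3r)$ has moved by at least $r$. By the It\^o isometry its mean displacement is at most $C(t+\sqrt t)$, and Markov's inequality gives the second term.

Since $\mu(B(x,r))>0$, it follows that $\E_x\phi(X(t))\to\phi(x)$ as $(\epsilon,t)\to0$, for every bounded continuous $\phi$ on $\calX$. Take $\phi=k_{\xi_m}$ in \eqref{eqn:lim1} and $\phi=V$ in \eqref{eqn:mean}. As $(\epsilon,\Delta)\to0$,
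\begin{equation}\label{eqn:lim2}
\bar A\to K:=\bigl[k(\xi_j,\xi_m)\bigr]_{j,m},\qquad\bar b\to v:=\bigl[V(\xi_j)\bigr]_j.
\end{equation}
The matrix $K$ is invertible, so the rational map $R$ is continuous near $(K,v,0)$. Hence
\[ \lim_{(\epsilon,\Delta)\to0}\ \lim_{N\to\infty,\ \theta\to0^+}a=\lim_{(\epsilon,\Delta)\to0}R(\bar A,\bar b,0)=K^{-1}v. \]
Thus the two inner limits carry $\hat V$ to the function $I_MV$ in $\rkhs_M:=\operatorname{span}\{k_{\xi_1},\dots,k_{\xi_M}\}$ that agrees with $V$ at the centers.

\paragraph{Approximation 3: the limit in $M$} For any $h\in\rkhs$, the difference $h-I_Mh$ vanishes at the centers, so it is orthogonal to $\rkhs_M$. Thus $I_M$ is the orthogonal projection onto $\rkhs_M$. If $\xi$ is a center nearest to $x\in\calX$, then
\[ \norm{k_x-I_Mk_x}_{\rkhs}^2\le\norm{k_x-k_\xi}_{\rkhs}^2=k(x,x)-2k(x,\xi)+k(\xi,\xi)\to0. \]
The $k_x$ span a dense subspace and $\norm{I_M}\le1$, so $I_MV\to V$ in $\rkhs$. This proves \eqref{eqn:main}, and \eqref{eqn:embed} gives uniform convergence. For the last assertion, choose $\eta_M$ so that the innermost limit of $\hat V$ exists and is within $1/M$ of $I_MV$ whenever $\epsilon,\Delta\le\eta_M$. \qed

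\section{Examples}\label{sec:examples}

Both examples use independent snapshots and the kernel $k(x,y)=e^{-|x-y|^2}$. Its RKHS on $\real^d$ consists of the functions $h$ with $\int|\hat h(\zeta)|^2e^{|\zeta|^2/4}d\zeta<\infty$. It therefore contains every polynomial multiple of $e^{-\gamma|x|^2}$ with $0<\gamma<2$.

\paragraph{Noisy rotation} The first example is an instance of aliasing \cite{HS}. Let $J$ be the rotation of $\real^2$ by a right angle, let $W$ be scalar, and set
\[ V_\omega(x)=e^{1-|x|^2}\left(\omega Jx-\tfrac12x\right),\qquad G(x)=Jx. \]
Take $X(0)$ uniform on the unit circle. By It\^o's formula, $X(t)=e^{(\omega t+W(t))J}X(0)$ is a stationary solution.

Fix $\Delta$. The frequencies $\omega=0$ and $\omega=2\pi/\Delta$ give identical snapshots, yet their drifts are at distance $2\pi/\Delta$ at every point of the circle. No estimator can converge to both. This disproves \cite[Thm 1]{Das} as printed, under either reading of the algorithm, and proves (ii). The drift $|x|^2V_\omega(x)$ has the same stationary solution as $V_\omega$ but is a different function off the circle, which proves (iii).

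\paragraph{A time-changed Ornstein--Uhlenbeck process} On $\real$, for $0<\gamma\le\frac14$, set
\begin{equation}\label{eqn:OU}
V(x)=-(1+\gamma)xe^{-\gamma x^2},\qquad G(x)=e^{-\gamma x^2/2}.
\end{equation}
The coefficients are bounded and Lipschitz. The generator is $\phi\mapsto(2q)^{-1}(G^2q\phi')'$ with $q(x)=e^{-x^2}$, so $\mu=\mathcal N(0,\frac12)$ is stationary. Least squares discretizations of ill-posed equations are known to be able to diverge \cite{Seidman}, and this happens here.

\begin{proposition}\label{prop:1}
Fix any $\epsilon>0$ and take $\gamma=\frac14\min(1,\epsilon^2)$ in \eqref{eqn:OU}. Almost surely, the states $x_n$ contain an equidistributed sequence of centers for which Algorithm \ref{algo:1} gives
\begin{equation}\label{eqn:diverge}
\limsup_{M\to\infty}\ \lim_{\Delta\to0}\ \lim_{N\to\infty,\ \theta\to0^+}\|\hat V-V\|_{\sup}=\infty.
\end{equation}
\end{proposition}

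\begin{proof}
Under $\PP_x$, the law of $X(0)$ is $\pi_x=\mathcal N(\rho x,s^2)$, with $\rho=1/(1+\epsilon)$ and $s^2=\epsilon\rho/2$. We use only that
\begin{equation}\label{eqn:cond}
\rho>0,\qquad s^2\le\tfrac12,\qquad\gamma<\tfrac12,\qquad\gamma\rho^2\le\tfrac12(1-\rho)^2.
\end{equation}
Gaussian integration gives constants $c_1,c_2>0$ with
\begin{equation}\label{eqn:gauss}
\pi_x(k_y)=c_1\exp\left(-\frac{(y-\rho x)^2}{1+2s^2}\right),\qquad
\pi_x(V)=-c_2\,x\exp\left(-\frac{\gamma\rho^2x^2}{1+2\gamma s^2}\right).
\end{equation}
Up to positive row and column factors, $\bar A=[\pi_{\xi_j}(k_{\xi_m})]$ is the Gaussian kernel matrix $[e^{-\rho(\xi_j-\xi_m)^2/(1+2s^2)}]$, so it is invertible. By \eqref{eqn:lim1}, \eqref{eqn:mean} and continuity of paths, the two inner limits carry $\hat V$ to the unique $h_M=\sum_ma_mk_{\xi_m}$ with
\begin{equation}\label{eqn:colloc}
\pi_{\xi_j}(h_M)=\pi_{\xi_j}(V),\qquad1\le j\le M.
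\end{equation}

Hold $\xi_1,\dots,\xi_{M-1}$ fixed and let $\xi_M=t\to\infty$. By \eqref{eqn:cond} and \eqref{eqn:gauss},
\[ \frac{\pi_t(k_y)}{|\pi_t(V)|}\le\frac{c_1}{c_2t}\exp\left(\gamma\rho^2t^2-\tfrac12(y-\rho t)^2\right)\to0, \]
both for fixed $y$ and for $y=t$. Equation $j=M$ of \eqref{eqn:colloc} then forces $|a|\to\infty$. The values of $h_M$ at the centers are $Ka$, and $K$ tends to an invertible block diagonal matrix. So $\norm{h_M}_{\sup}\to\infty$.

Almost surely the $x_n$ are distinct and unbounded above. Choose the centers one at a time. If $M$ is a power of two, let $\xi_M$ be an unused state so large that $\norm{h_M}_{\sup}\ge M$. Otherwise let $\xi_M$ be the first unused state. All but $O(\log M)$ of the first $M$ centers are among $x_1,\dots,x_M$, so the centers are equidistributed.
\end{proof}

\section{Other forms of the algorithm}\label{sec:variants}

Algorithm 1 of \cite{Das} allows an optional preliminary smoothing of the $z_n$, and it writes one equation at every data point. Both features involve the local averages
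\[ u_N(x):=\frac{\sum_{l\le N}g(x,x_l)z_l}{\sum_{l\le N}g(x,x_l)} \]
at all $N$ states. We keep the hypotheses of Theorem \ref{thm:1} and put $u(x):=\E_xZ$. This function is continuous, and $|u|\le\frac{10}3\norm{V}_{\sup}$ by \eqref{eqn:mean}.

\begin{lemma}\label{lem:1}
On the event in Assumption \ref{A:2}, for each $\epsilon$ and $\Delta$,
\[ \frac1N\sum_{n\le N}|u_N(x_n)-u(x_n)|\to0. \]
The same holds with $z_l$ and $Z$ replaced by $\phi(x_l)$ and $\phi(X(0))$, for any bounded continuous $\phi$.
\end{lemma}

\begin{proof}
After division by $N$, the numerator and denominator of $u_N$ converge pointwise and are Lipschitz uniformly in $N$. The limiting denominator is positive. So $u_N\to u$ uniformly on balls.

To control distant states we use a standard covering argument \cite{DK}. Tile $\real^d$ by cubes $Q$ of diameter $\sqrt\epsilon$. Since $g\ge e^{-1}$ on $Q\times Q$, for each $l$ we have
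\[ \sum_n\frac{g(x_n,x_l)}{\sum_ig(x_n,x_i)}\le e\sum_Q\sup_{x\in Q}g(x,x_l)\le C_d. \]
Jensen's inequality gives $\sum_n|u_N(x_n)|^2\le C_d\sum_l|z_l|^2=O(N)$. By the Cauchy--Schwarz inequality, the terms with $|x_n|\ge L$ contribute $O(\mu\{|x|\ge L\}^{1/2})$ to the upper limit. Now let $L\to\infty$.
\end{proof}

\paragraph{Preliminary smoothing} Replace each $z_n$ in Algorithm \ref{algo:1} by $u_N(x_n)$, where $u_N$ and $u$ are formed with a second bandwidth $\epsilon_1$. By Lemma \ref{lem:1}, the limit $\bar b_j$ becomes $\E_{\xi_j}u(X(0))$. The bound \eqref{eqn:local} is uniform for $x$ in a compact subset of $\calX$, since $\mu(B(x,r))$ is bounded below there. So $u\to V$ boundedly and locally uniformly on $\calX$ as $(\epsilon_1,\Delta)\to0$, and \eqref{eqn:lim2} persists. Theorem \ref{thm:1} therefore holds for this variant, with $(\epsilon_1,\epsilon,\Delta)\to0$ as the middle limit.

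\paragraph{Residuals at all data points} Now replace $\xi_j$ by $x_j$, $1\le j\le N$, in \eqref{eqn:Ab}, so that $A$ and $b$ have $N$ rows.

\begin{theorem}[Order of limits]\label{thm:2}
For this estimator the following hold.
\begin{enumerate}[(i)]
\item For \eqref{eqn:OU} with $\gamma=\frac14$ and any fixed $\epsilon$, the conclusion of Proposition \ref{prop:1} holds. It also holds with $(\epsilon,\Delta)\to0$ as the middle limit in \eqref{eqn:diverge}.
\item Under the hypotheses of Theorem \ref{thm:1}, suppose that the empirical measures $\nu_M$ of the centers tend weakly to $\mu$, and set $\theta=\lambda MN$. Then almost surely
\[ \lim_{\lambda\to0^+}\ \lim_{M\to\infty}\ \lim_{(\epsilon,\Delta)\to0}\ \lim_{N\to\infty}\|\hat V-V\|_{\rkhs}=0. \]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\psi_m(x):=\E_xk(X(0),\xi_m)$. By Lemma \ref{lem:1} and equidistribution,
\begin{equation}\label{eqn:normal}
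\tfrac1N(A^TA)_{jm}\to\int\psi_j\psi_m\,d\mu,\qquad\tfrac1N(A^Tb)_j\to\int\psi_ju\,d\mu.
\end{equation}

(i) Draw $x$ from $\mu$, and then draw $Y,Y'$ independently from $\pi_x$. After the limits in $N$, $\theta$ and $\Delta$, the normal equations read
\[ \E\left[k(Y',\xi_j)\,(h_M-V)(Y)\right]=0,\qquad1\le j\le M. \]
The pair $(Y,Y')$ is centered Gaussian, with variances $\frac{1+\epsilon+\epsilon^2}{2(1+\epsilon)^2}\le\frac12$ and covariance $\frac1{2(1+\epsilon)^2}$. Weighting by $k(Y',t)$ amounts to conditioning on $Y'+U=t$, for an independent $U\sim\mathcal N(0,\frac12)$. It makes $Y$ normal, with mean $t/(2+3\epsilon+2\epsilon^2)$ and a variance at most $\frac12$ that does not depend on $t$.

The equations thus have the form \eqref{eqn:colloc}, with a new $\rho\in(0,\frac12]$, and \eqref{eqn:cond} holds. The proof of Proposition \ref{prop:1} shows that the limiting system is invertible and constructs the centers. The system is continuous in $\epsilon$ and remains invertible at $\epsilon=0$, which gives the second claim.

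(ii) By Approximation 2 and bounded convergence, the integrals in \eqref{eqn:normal} tend to $\int k_{\xi_j}k_{\xi_m}d\mu$ and $\int k_{\xi_j}V\,d\mu$ as $(\epsilon,\Delta)\to0$. The two inner limits therefore give $h=\sum_ma_mk_{\xi_m}$ with
\[ \int k_{\xi_j}(h-V)\,d\mu+\lambda Ma_j=0,\qquad1\le j\le M. \]
Define $Tf:=\int f(x)k_x\,d\mu(x)$ on $\rkhs$, and define $T_M$ in the same way from $\nu_M$. Multiplying equation $j$ by $k_{\xi_j}/M$ and summing gives $(T_MT+\lambda)h=T_MTV$. The squared Hilbert--Schmidt norm of $T_M-T$ is $\iint k^2\,d(\nu_M-\mu)\,d(\nu_M-\mu)$, which tends to zero. Hence $h\to(T^2+\lambda)^{-1}T^2V$, an expression familiar from coefficient regularization \cite{SW}. Finally, $T$ is self-adjoint, and it is injective because $\langle Tf,f\rangle=\int f^2d\mu$. By the spectral theorem, $(T^2+\lambda)^{-1}T^2V\to V$ as $\lambda\to0^+$.
\end{proof}

\section{Conclusions}\label{sec:conclus}

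With the centers held fixed, Algorithm \ref{algo:1} is a perturbation of kernel interpolation. Its convergence follows from the continuity of matrix inversion and the convergence of orthogonal projections.

\paragraph{Choice of parameters} The same observation gives a sample size. Take independent snapshots and deterministic centers, and fix $M$ and $\epsilon,\Delta$ small enough that $\bar A$ is invertible. Near its limit, $\hat V$ is a Lipschitz function of $\theta$ and of finitely many sample means with variance $O(1/N)$. By Chebyshev's inequality, for small $\delta$, it is within $\delta$ of that limit with probability at least $1-\alpha$ once $\theta\le c\delta$ and $N\ge C\delta^{-2}\alpha^{-1}$. The corresponding factor in \cite[Thm 2]{Das} is $\delta^{-4}\alpha^{-2}$. Our constants depend on everything except $\delta$ and $\alpha$. We do not claim the dependence on $d$ in that theorem, or its extension to drifts outside $\rkhs$.

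\paragraph{Choice of kernel} The Gaussian form of $g$ enters Theorem \ref{thm:1} only through the first term of \eqref{eqn:local}. The proof works for any positive, bounded, continuous weights under which $X(0)$ concentrates at $x\in\calX$ as $\epsilon\to0$.

\paragraph{Choice of centers} Theorem \ref{thm:1} holds for all centers that become dense in $\calX$. The divergence results use a specially chosen equidistributed subsample. They do not decide whether a fixed bandwidth suffices when the centers are the first $M$ points of an independent sample.

\end{document}
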